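# Square-Root Laws for Sampled-Data Wasserstein Robust Control of Multiplicative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how friction, sampling and distributional ambiguity jointly limit the logarithmic growth rate of a multiplicative system. The system is a long-only portfolio of cash and $d$ correlated assets, updated with period $\tau$ at proportional cost $\kappa$. Its log-returns are causal perturbations of an i.i.d. nominal sequence, with an average 1-Wasserstein budget $\varepsilon\tau$ per period in any $\ell_r$ norm. We assume that the frictionless robust allocation holds some cash and some risky asset. For small $\kappa$ and $\tau$, and any nondegenerate nominal law satisfying a sixth-moment bound, we bound the optimal worst-case growth rate over all feedback controllers from both sides in terms of uncoupled scalar inventory problems. For Gaussian nominal laws and fixed $\varepsilon>0$, the loss of growth is asymptotic to $S\sqrt\kappa+A\sqrt{\tau\log(1/\tau)}$ with closed-form constants, and an explicit dead-zone controller attains it. Without ambiguity, the corresponding orders are $\kappa^{2/3}$ and $\tau$. In the same Gaussian setting, the best controller that resets to a fixed allocation has a period asymptotic to an explicit multiple of $\kappa/\sqrt{\log(1/\kappa)}$. Its loss exceeds the optimum by a factor of order $(\log(1/\kappa))^{1/4}$.

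## 1. Introduction

A controller that acts often pays friction. A controller that acts rarely lets the state drift, and drift is more dangerous when the disturbance law is uncertain. Hsieh [8] formulated this trade-off as the joint choice of an allocation and a sampling period against a Wasserstein ambiguity set. That work computes a certified lower bound for each candidate period and selects the largest. It leaves open what the optimal period is, how the three effects combine, and whether resetting to a fixed allocation is a good form of feedback.

This paper answers these questions for logarithmic utility and the order-one Wasserstein metric, the case used in the experiments of [8], when friction is small. Our formulation differs from [8] in three respects. Ambiguity is placed on log-returns with unrestricted support, as proposed by Li [12]. Costs are charged on turnover, as in the backtests of [8]. The radius is proportional to the sampling period, as in [3, 15], so that all periods face the same ambiguity per unit time.

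### 1.1. Motivation and Literature Review

**Friction and Sampling.** In a known diffusion model, a proportional cost $\kappa$ causes a loss of order $\kappa^{2/3}$ [17]. With several correlated assets, even the leading-order optimal policy solves a free-boundary problem with no known general solution [7, 16]. Ekren, Liu and Muhle-Karbe [4] show that periodic resetting achieves the same order, with a period of order $\kappa^{2/3}$. For one risky asset it loses only the factor $(12/\pi)^{1/3}$. A constant factor also separates periodic from event-triggered control in [1].

**Distributional Ambiguity.** Order-one Wasserstein robustness acts as a penalty on a Lipschitz constant [14]. Static growth problems of this kind are treated in [9, 12]. Continuous-time limits of multiperiod Wasserstein problems are obtained in [3, 6, 15], without proportional friction.

**Position Limits.** The closest earlier result is due to Liu and Muhle-Karbe [13]. For one risky asset, continuous trading and a known model, they show that a binding exogenous position limit produces a loss of order $\sqrt\kappa$. We find that order-one ambiguity creates such limits endogenously. For $d=1$, the constant in Theorem 3.8 agrees with their formula evaluated at unit risk aversion. Our converse uses the shadow-price method [10, 13]. The scalar problem below is a classical cash-balance problem [5], which we solve through the known link between singular control and optimal stopping [11].

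### 1.2. Contributions

All results require that the frictionless robust allocation be nonzero and hold some cash (Assumption 2.4).

*A Separation Theorem:* Under a sixth-moment bound on the nominal law, and for small $\kappa$ and $\tau$, the $d$-dimensional robust feedback problem splits into scalar problems, up to stated error terms (Theorem 3.5). The covariance matrix may be any positive definite matrix. We construct both a controller and a single disturbance sequence against which no controller does better, up to those errors.

*Sharp Trade-Off Laws:* Take a Gaussian nominal law, fixed $\varepsilon>0$ and, for instance, the $\ell_1$ ground norm. As $\kappa,\tau\to0$ in any manner, the optimal loss of growth is
$$
(1+o(1))\sum_i s_i\Big(\sqrt{2\kappa\delta_i}+\delta_i\sqrt{\tau\log(1/\tau)}\Big).
$$
Here $\delta_i$ is the worst-case drift reduction of asset $i$, and $s_i$ is the volatility of its weight (Theorem 3.7). The first term is also the optimal loss under continuous trading (Theorem 3.8).

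*The Optimal Sampling Period:* In the same setting, we solve to leading order the joint optimization over period and allocation for reset controllers. As $\kappa\to0$, their loss exceeds the optimal loss by an unbounded factor (Theorem 3.9).

Section 2 sets up the problem, Section 3 contains the results and proofs, Section 4 gives an example, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

Fix $r\in[1,\infty]$. We write $\|\cdot\|$ for the $\ell_r$ norm, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The order-one Wasserstein distance for $\|\cdot\|$ is $W_1$. Allocations lie in $\Delta:=\{w\in\mathbb R^d_+:\mathbf 1^\top w\le1\}$, with the remainder held in cash. Define
$$
\Lambda(w,x):=\log\Big(1-\mathbf 1^\top w+\sum_i w_ie^{x_i}\Big),\qquad (w\odot x)_i:=w_ie^{x_i-\Lambda(w,x)},
$$
and $J(w):=\operatorname{diag}(w)-ww^\top$. Then $\nabla_x\Lambda=w\odot x$ and $\nabla_x^2\Lambda=J(w\odot x)$, whose eigenvalues lie in $[0,1]$. Higher derivatives are polynomials in $w\odot x$, and hence bounded. Thus $x\mapsto w\odot x$ is 1-Lipschitz and, uniformly on $\Delta$,
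$$
w^\top x\le\Lambda(w,x)\le w^\top x+\tfrac12|x|^2,\qquad w\odot x=w+J(w)x+O(|x|^2).\tag{2.1}
$$

### 2.2. Sampled-Data Multiplicative Dynamics

Cash is the numéraire. An asset is bought at $e^\kappa$ times its price and sold at $e^{-\kappa}$ times its price, where $0<\kappa\le1/10$. Moving the allocation from $w$ to $v$ multiplies wealth by the unique solution $\Gamma=\Gamma(w,v)$ of
$$
1-\Gamma=(e^\kappa-1)\|(\Gamma v-w)_+\|_1+(1-e^{-\kappa})\|(\Gamma v-w)_-\|_1 .
$$
Since $\|\Gamma v-w\|_1$ and $\|v-w\|_1$ differ by at most $1-\Gamma$, there is an absolute constant $C_1$ with
$$
\big|-\log\Gamma(w,v)-\kappa\|v-w\|_1\big|\le C_1\kappa^2\|v-w\|_1.\tag{2.2}
$$

Let $x_k$ be the vector of log-returns over $[k\tau,(k+1)\tau]$. A *controller* selects $v_k\in\Delta$ as a measurable function of $x_0,\dots,x_{k-1}$. Starting from $V_0=1$ and $w_0=0$,
$$
V_{k+1}=V_k\,\Gamma(w_k,v_k)\,e^{\Lambda(v_k,x_k)},\qquad w_{k+1}=v_k\odot x_k .
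$$
Wealth remains positive for every disturbance sequence. A *reset controller* has $v_k\equiv v$.

### 2.3. Distributionally Robust Control Formulation

Let $P$ be the nominal law of one period's log-returns, and let $\varepsilon>0$.

**Definition 2.1 (Admissible Disturbances).** A sequence $(x_k)$ is *admissible* if $x_k=\xi_k-y_k$ on some filtered probability space, where $(\xi_k,y_k)$ is $\mathcal F_{k+1}$-measurable, $\xi_k\sim P$ is independent of $\mathcal F_k$, and
$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|y_k\|\le\varepsilon\tau .
$$

This is a causal transport ball in the sense of [2], with a long-run average budget. It contains every i.i.d. sequence whose law $Q$ satisfies $W_1(Q,P)\le\varepsilon\tau$.

**Problem 2.2 (Robust Growth).** Determine
$$
G(\kappa,\tau):=\sup_{\text{controllers}}\ \inf_{\text{admissible }(x_k)}\ \liminf_{K\to\infty}\frac{\mathbb E\log V_K}{K\tau}.
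$$

For reset controllers, the problem takes the static form studied in [8].

**Lemma 2.3 (Reset Controllers).** *Let $\Phi(v,x):=e^{\Lambda(v,x)}\Gamma(v\odot x,v)$, and let $P$ have a finite mean. The worst-case growth rate of $v_k\equiv v$ is*
$$
R(\kappa,\tau,v):=\frac1\tau\inf_{W_1(Q,P)\le\varepsilon\tau}\mathbb E^Q\log\Phi(v,x).
$$

*Proof.* We have $\log V_K=\sum_{k<K}\log\Phi(v,x_k)+O(1)$, so i.i.d. sequences give the upper bound. For the lower bound, let $Q_K$ be the average of the laws of $x_0,\dots,x_{K-1}$. Then $W_1(Q_K,P)\le\varepsilon\tau+o(1)$. By convexity, mixing $Q_K$ with a vanishing proportion of $P$ places it in the ball. ∎

### 2.4. Standing Assumptions

Write the mean and covariance of $P$ as $m\tau$ and $\Sigma\tau$. The frictionless diffusion growth rate and its robust optimum are
$$
g(w):=m^\top w+\tfrac12\operatorname{tr}(J(w)\Sigma),\qquad G_*:=\max_{w\in\Delta}\{g(w)-\varepsilon\|w\|_*\}.
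$$
The function $g$ is quadratic with Hessian $-\Sigma$.

**Assumption 2.4.**

(A1) The matrix $\Sigma$ is positive definite, and $\mathbb E|\xi|^6\le M\tau^3$ for $\xi\sim P$.

(A2) The maximizer $u$ defining $G_*$ satisfies $u\ne0$ and $\mathbf 1^\top u<1$.

Let $I$ be the support of $u$, and let $\theta>0$ be a lower bound for $1-\mathbf 1^\top u$ and for all $u_i$, $i\in I$. Below, $c$, $C$ and $D_0$ denote positive constants depending only on $d,r,m,\Sigma,M,\theta$. The values of $c$ and $C$ may change from line to line.

By first-order optimality, there is a vector $\delta$ with $\|\delta\|=\varepsilon$, $\delta^\top u=\varepsilon\|u\|_*$, and
$$
g(w)-\delta^\top w\le G_*-\tfrac12(w-u)^\top\Sigma(w-u),\qquad w\in\Delta.\tag{2.3}
$$
By (A2), $\delta_i=\partial_ig(u)$ for $i\in I$, so equality holds in (2.3) when $w$ is supported on $I$.

We decompose $\delta=\sum_a\gamma_a\nu_a$ into *active directions*:

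- If $r=1$, then $\delta\ge0$ is supported on the largest coordinates of $u$. Let $a$ range over the indices with $\delta_a>0$. Put $\gamma_a:=\delta_a$ and $\nu_a:=\mathbf e_a$, the unit vector.
- If $r>1$, there is one direction, with $\gamma_1:=\|\delta\|_\infty$ and $\nu_1:=\delta/\gamma_1$.

In both cases the $\nu_a$ have disjoint supports, $\|\nu_a\|_\infty=1$, and $\sum_a\gamma_a\|\nu_a\|=\varepsilon$. Each $\nu_a$ has an entry equal to $1$ at some index $i(a)\in I$. In particular $\gamma_a\le C$ and $\varepsilon\le C$.

With $J:=J(u)$, define
$$
\eta_a:=\nu_a^\top J(\xi-m\tau),\qquad s_a^2:=\nu_a^\top J\Sigma J\nu_a .
$$
Thus $\eta_a$ is the centered, linearized one-period change of $\nu_a^\top w$, and has variance $s_a^2\tau$. Since $\nu_a^\top J\nu_a\ge\theta^2$, we have $c\le s_a\le C$.

Finally, let $g_P(w):=\tau^{-1}\mathbb E\Lambda(w,\xi)$ and $G_0:=g_P(u)-\varepsilon\|u\|_*$. Expand $\Lambda(w,\cdot)$ to third order. The coefficients are polynomials in $w$ and the remainder is $O(|x|^4)$. Hence, for $\tau\le1$,
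$$
\big|g_P(w)-g_P(u)-g(w)+g(u)\big|\le C\big(\sqrt\tau\,|w-u|+\tau\big).\tag{2.4}
$$

## 3. Theoretical Results

### 3.1. The Scalar Problem

Let $\eta$ be one of the $\eta_a$, and let $\alpha>0$. Consider a level that receives independent shocks distributed as $\eta$. After each shock it must be moved to a point $z\le0$, at cost $\alpha$ per unit moved. Holding it at $z$ for one period costs $\tau|z|$. The next lemma solves the average-cost Bellman equation of this problem. The number $\ell$ is the optimal cost per unit time.

**Lemma 3.1 (Scalar Bellman Equation).** *There are $H,\ell\ge0$ and a convex $\alpha$-Lipschitz function $\varphi$ with the following properties. Let $\pi$ be the projection onto $[-H,0]$, and let $\mathcal L\varphi(z):=\mathbb E\varphi(z+\eta)-\varphi(z)$.*

*(i) $\varphi(z)=\varphi(\pi z)+\alpha|z-\pi z|$ for all $z$.*

*(ii) $\mathcal L\varphi(z)\ge\tau(\ell+z)$ for $z\le0$, with equality on $[-H,0]$.*

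*(iii) $|f-f'|\le C\ell(|z-z'|+\sqrt\tau)$ whenever $f\in\partial\varphi(z)$ and $f'\in\partial\varphi(z')$.*

*(iv) $H\le\ell$ and $s\sqrt{2\alpha}-C\sqrt\tau\le\ell\le s\sqrt{2\alpha}$, where $s^2\tau=\mathbb E\eta^2$.*

*Proof.* On nondecreasing functions $f:\mathbb R\to[-\alpha,\alpha]$, consider the order-preserving map
$$
(Tf)(z):=\begin{cases}\alpha,&z>0,\\ \max\{-\alpha,\ \mathbb Ef(z+\eta)-\tau\},&z\le0.\end{cases}
$$
Its iterates from the constant function $\alpha$ decrease to a fixed point $f$. Put $h(z):=\mathbb Ef(z+\eta)-\tau$. Letting $z\to-\infty$ in $f=Tf$ gives $f(-\infty)=-\alpha$, and so $h(-\infty)<-\alpha$. Therefore
$$
-H:=\sup\{z\le0:h(z)\le-\alpha\}
$$
is finite. We have $h\le f=-\alpha$ on $(-\infty,-H)$ and $h=f$ on $(-H,0]$.

Set $\varphi(z):=\int_0^zf$ and $\ell:=\mathcal L\varphi(0)/\tau$. Property (i) is immediate. The function $\mathcal L\varphi(z)-\tau z$ has derivative $h-f$ almost everywhere, which gives (ii). Jensen's inequality gives $\mathcal L\varphi(-H)\ge0$, and so $H\le\ell$.

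The measure $\varphi''$ is supported on $[-H,0]$ and has mass $2\alpha$. Moreover,
$$
\mathcal L\varphi(z)=\int\omega(t-z)\,\varphi''(dt),\qquad
\omega(t):=\begin{cases}\mathbb E(\eta-t)_+,&t\ge0,\\ \mathbb E(t-\eta)_+,&t\le0.\end{cases}
$$
The kernel $\omega$ is nonnegative and 1-Lipschitz, and its integral is $s^2\tau/2$. By Hölder's inequality and (A1), $\omega(0)=\mathbb E|\eta|/2\ge c\sqrt\tau$. Since $\mathcal L\varphi\le\tau\ell$ on $[-H,0]$, an interval of length $\omega(0)$ centered there has $\varphi''$-mass at most $2\tau\ell/\omega(0)\le C\ell\sqrt\tau$. Covering by such intervals proves (iii).

Next, $\int_{\mathbb R}\mathcal L\varphi=\alpha s^2\tau$. By (ii), the integral over $[-\ell,0]$ is at least $\tau\ell^2/2$. This gives $\ell\le s\sqrt{2\alpha}$.

For the reverse bound, the integral over $[-H,0]$ is at most $\tau\ell^2/2$. By (iii),
$$
\int_0^\infty\mathcal L\varphi=\tfrac12\int\mathbb E(t-\eta)_+^2\,\varphi''(dt)\le\tfrac12\mathbb E\big[\eta^2\,\varphi''([-|\eta|,0])\big]\le C\ell\tau^{3/2}.
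$$
The integral over $(-\infty,-H]$ obeys the same bound. Hence $2\alpha s^2\le\ell^2+C\ell\sqrt\tau$, which completes (iv). ∎

The worst-case disturbance will be built from the following dual process.

**Lemma 3.2 (Dual Process).** *Let $\eta_k$ be copies of $\eta$, with $\eta_k$ measurable for $\mathcal F_{k+1}$ and independent of $\mathcal F_k$. There are $\mathcal F_k$-measurable variables $f_k\in[-\alpha,\alpha]$ and $q_k\ge0$ such that*

*(a) $\mathbb E[f_{k+1}-f_k\mid\mathcal F_k]=\tau(1-q_k)$;*

*(b) $|f_{k+1}-f_k|\le C\ell(|\eta_k|+\sqrt\tau)$;*

*(c) $K^{-1}\sum_{k<K}\mathbb E[f_{k+1}\eta_k]\to\tau\ell$.*

*Consequently $K^{-1}\sum_{k<K}\mathbb Eq_k\to1$ and $q_k\le1+C\ell/\sqrt\tau$.*

*Proof.* Put $z_0^-:=0$, $z_k:=\pi z_k^-$ and $z_{k+1}^-:=z_k+\eta_k$. We choose $f_k\in\partial\varphi(z_k^-)$ recursively, starting from any $f_0\in\partial\varphi(0)$. By Lemma 3.1(i), any such choice satisfies
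$$
f_k\in\partial\varphi(z_k),\qquad f_k(z_k^--z_k)=\alpha|z_k^--z_k|.
$$
Thus (b) follows from Lemma 3.1(iii).

Let $\psi(z):=\mathbb E\varphi(z+\eta)-\tau z$. By Lemma 3.1(ii), $\psi-\tau\ell\ge\varphi$ on $(-\infty,0]$, with equality at $z_k$. Therefore $f_k\ge\psi'_-(z_k)$, and $f_k\le\psi'_+(z_k)$ if $z_k<0$. Define
$$
q_k:=\tau^{-1}\big(f_k-\psi_+'(z_k)\big)_+ .
$$
Then $q_kz_k=0$, and $f_k+\tau(1-q_k)$ lies between the conditional means of $\varphi'_-(z_{k+1}^-)$ and $\varphi'_+(z_{k+1}^-)$. Take $f_{k+1}$ to be a convex combination of these two derivatives, with $\mathcal F_k$-measurable coefficients chosen so that (a) holds.

Using $\eta_k=z_{k+1}^--z_k$, (a) and $q_kz_k=0$, we obtain
$$
\mathbb E[f_{k+1}\eta_k]=\alpha\mathbb E|z_{k+1}^--z_{k+1}|-\tau\mathbb Ez_k+\mathbb E[f_{k+1}z_{k+1}-f_kz_k].
$$
By Lemma 3.1(i)–(ii), the first two terms add up to $\tau\ell+\mathbb E[\varphi(z_k)-\varphi(z_{k+1})]$. All terms other than $\tau\ell$ telescope and are bounded, which proves (c). ∎

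### 3.2. The Dead-Zone Controller and One-Period Estimates

For each active direction, let $H_a,\ell_a,\varphi_a$ be given by Lemma 3.1 with $\eta=\eta_a$ and $\alpha=\kappa/\gamma_a$. Then
$$
s_a\sqrt{2\kappa\gamma_a}-C\sqrt\tau\le\gamma_a\ell_a\le s_a\sqrt{2\kappa\gamma_a}\le C\sqrt\kappa .\tag{3.1}
$$
Suppose that
$$
D:=(\kappa+\tau)^{1/3}\le\min\{D_0,\min_a\gamma_a\},\tag{3.2}
$$
and choose *safety margins* $\rho_a\in[0,D]$.

The controller invests only in the assets of $I$. When analyzing it we drop the other coordinates. This leaves $\eta_a$ unchanged and does not increase $\|y_k\|$. Call $j\in I$ *passive* if it is not one of the indices $i(a)$. The functions
$$
z_a(w):=\nu_a^\top(w-u)+\rho_a,\qquad t_j(w):=w_j-u_j\quad(j\text{ passive})
$$
are affine coordinates on $\mathbb R^I$. Define the box
$$
\mathcal K:=\{w:\ -H_a\le z_a(w)\le0,\ \ -2D\le t_j(w)\le-D\ \text{ for all }a,j\}.
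$$
The *dead-zone controller* is $v_k:=\Pi w_k$, where $\Pi$ clips each of these coordinates to its interval.

By (3.2), $H_a\le s_a\sqrt{2\kappa/\gamma_a}\le CD$, so $\mathcal K$ lies within distance $CD$ of $u$. We take $D_0$ small enough that the points of $\mathbb R^I$ within distance $CD$ of $u$ used below have all weights, including cash, at least $\theta/2$.

For $v\in\mathcal K$, (2.1) gives $\nu_a^\top(v\odot\xi-v)=\eta_a+\zeta_a$, where
$$
|\zeta_a|\le C(D|\xi|+|\xi|^2+\tau),\qquad|\mathbb E\zeta_a|\le C\tau,\qquad\mathbb E\zeta_a^2\le CD^2\tau.\tag{3.3}
$$

**Lemma 3.3 (Exposure Bound).** *For all $v\in\mathcal K$ and all $\xi,y$,*
$$
\Lambda(v,\xi-y)\ge\Lambda(v,\xi)-(\|u\|_*+CD^2)\|y\|-\Xi(\xi),
$$
*where $\Xi(\xi):=C\sum_a(\eta_a-\rho_a)_+^2+|\xi|^2\mathbf 1\{|\xi|>D\}$.*

*Proof.* We first note that if $|w'-u|\le CD$, all $t_j(w')\le0$, and all $\nu_a^\top(w'-u)\le CD^2$, then
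$$
\|w'\|_*\le\|u\|_*+CD^2.\tag{3.4}
$$
For $r=1$, this holds coordinate by coordinate. For $r>1$, the dual norm is twice continuously differentiable near $u$ in $\mathbb R^I$, with gradient $(\gamma_1/\varepsilon)\nu_1$ at $u$, and $\gamma_1\le\varepsilon$. In particular, (3.4) holds for $w'=v$.

If $|\xi|>D$, then (2.1) gives
$$
\Lambda(v,\xi-y)\ge v^\top(\xi-y)\ge\Lambda(v,\xi)-\tfrac12|\xi|^2-\|v\|_*\|y\|,
$$
as required.

If $|\xi|\le D$, put $w:=v\odot\xi$ and
$$
w':=w-\sum_a(\eta_a-\rho_a)_+\mathbf e_{i(a)}.
$$
Since $|w-v|\le D$, all $t_j(w')\le0$. By (3.3), $\nu_a^\top(w'-u)\le\zeta_a\le CD^2$. Thus (3.4) applies to $w'$. Jensen's inequality gives
$$
\Lambda(v,\xi-y)-\Lambda(v,\xi)=\Lambda(w,-y)\ge-w'^\top y-\mathrm{KL}(w'\,|\,w),
$$
where the relative entropy includes the cash coordinate. All weights are at least $\theta/2$, so $\mathrm{KL}(w'\,|\,w)\le C|w'-w|^2\le\Xi(\xi)$. ∎

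**Lemma 3.4 (Upper Bound for One Period).** *Let $\tau\le1$. Let $b$ be a centered, square-integrable random vector defined jointly with $\xi\sim P$. For every $w\in\Delta$,*
$$
\mathbb E\Lambda(w,\xi-\delta\tau-b)\le\tau G_0-c\tau|w-u|^2-\mathbb E[b^\top J\xi]+C(\tau^2+\mathbb E|b|^2).
$$

*Proof.* With $y=\delta\tau+b$, the Hessian bound gives
$$
\Lambda(w,\xi-y)\le\Lambda(w,\xi)-(w\odot\xi)^\top y+\tfrac12|y|^2.
$$
By (2.1) and $2|\xi|^2|y|\le|\xi|^4+|y|^2$, the expectation is at most
$$
\tau\big(g_P(w)-\delta^\top w\big)-\mathbb E[b^\top J(w)\xi]+C(\tau^2+\mathbb E|b|^2).
$$
By (2.3), (2.4) and Young's inequality, $g_P(w)-\delta^\top w\le G_0-2c|w-u|^2+C\tau$. Replacing $J(w)$ by $J$ costs at most
$$
C|w-u|(\tau\mathbb E|b|^2)^{1/2}\le c\tau|w-u|^2+C\mathbb E|b|^2.\qquad∎
$$

### 3.3. Separation and Long-Run Performance Guarantees

**Theorem 3.5 (Separation Theorem).** *Let Assumption 2.4 and (3.2) hold. Choose $\rho_a\in[0,D]$ with $p_a:=\mathbb P(\eta_a\ge\rho_a)>0$, and put*
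$$
\widehat G:=G_0-\sum_a\gamma_a(\ell_a+\rho_a).
$$

*(i) For every admissible sequence, the dead-zone controller satisfies*
$$
\liminf_{K\to\infty}\frac{\mathbb E\log V_K}{K\tau}\ge\widehat G-C\Big(D^2+\frac1\tau\sum_a\mathbb E(\eta_a-\rho_a)_+^2\Big).
$$
*The same floor holds for $\liminf(K\tau)^{-1}\log V_K$ almost surely on the event $\{\limsup K^{-1}\sum_{k<K}\|y_k\|\le\varepsilon\tau\}$.*

*(ii) There is one admissible sequence under which every controller satisfies*
$$
\limsup_{K\to\infty}\frac{\mathbb E\log V_K}{K\tau}\le\widehat G+C\Big(\kappa+(\tau+\sqrt{\kappa\tau})\sum_a\frac1{p_a}\Big).
$$

*In particular, $G(\kappa,\tau)$ lies between these two bounds.*

*Proof of (i).*

*Absorb the friction into a potential.* Let $\vartheta$ be a convex function whose derivative equals $-2\kappa$ below $-2D$, equals $2\kappa$ above $-D$, and is affine in between. Define
$$
F(w):=(1+C_1\kappa)\Big(\sum_a\gamma_a\varphi_a(z_a(w))+\sum_j\vartheta(t_j(w))\Big).
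$$
This function is $C\kappa$-Lipschitz. A unit change of one $z_a$ moves $w$ by $1$ in the $\ell_1$ norm, and a unit change of one $t_j$ moves it by at most $2$. By Lemma 3.1(i) and (2.2),
$$
F(w)-F(\Pi w)\ge(1+C_1\kappa)\kappa\|\Pi w-w\|_1\ge-\log\Gamma(w,\Pi w).
$$
With $\Psi(v,x):=\Lambda(v,x)-F(v\odot x)+F(v)$, it follows that $\log V_K\ge\sum_{k<K}\Psi(v_k,x_k)-C$. Lemma 3.3 and the Lipschitz bound on $F$ then give, on every path,
$$
\log V_K\ge\sum_{k<K}\big(\Psi(v_k,\xi_k)-\Xi(\xi_k)\big)-(\|u\|_*+CD^2)\sum_{k<K}\|y_k\|-C.\tag{3.5}
$$

*Compute the nominal drift.* Fix $v\in\mathcal K$ and write $z_a=z_a(v)$. By the equality case of (2.3) and by (2.4),
$$
\mathbb E\Lambda(v,\xi)\ge\tau\Big(g_P(u)+\sum_a\gamma_a(z_a-\rho_a)-CD^2\Big).
$$
Let $f\in\partial\varphi_a(z_a)$. Convexity and Lemma 3.1(iii) give
$$
\varphi_a(z_a+\eta_a+\zeta_a)-\varphi_a(z_a+\eta_a)\le f\zeta_a+C\ell_a(|\eta_a|+|\zeta_a|+\sqrt\tau)|\zeta_a|.
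$$
After multiplication by $\gamma_a$, the right side has mean at most $C\kappa\tau+C\sqrt\kappa D\tau\le CD^2\tau$, by (3.1) and (3.3). Each passive term of $F$ has mean increment at most $C\kappa\tau+C\kappa\tau/D\le CD^2\tau$. Hence Lemma 3.1(ii) yields
$$
\mathbb EF(v\odot\xi)-F(v)\le\tau\sum_a\gamma_a(\ell_a+z_a)+CD^2\tau.
$$
The terms in $z_a$ cancel, leaving
$$
\mathbb E\Psi(v,\xi)\ge\tau\Big(g_P(u)-\sum_a\gamma_a(\ell_a+\rho_a)-CD^2\Big).
$$

*Conclude.* By (A1),
$$
\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|>D\}\big]\le M\tau^3/D^4\le M\tau D^2.\tag{3.6}
$$
Since $v_k$ is $\mathcal F_k$-measurable, taking expectations in (3.5) proves the first assertion. The terms of the first sum in (3.5) have bounded conditional variances, so the martingale strong law gives the second. ∎

*Proof of (ii).*

*Construct the disturbance.* Let $(\xi_k)$ be i.i.d. with law $P$, with its natural filtration. For each $a$, apply Lemma 3.2 to $\eta_{a,k}:=\nu_a^\top J(\xi_k-m\tau)$. Put
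$$
\chi_{a,k}:=\frac{\mathbf 1\{\eta_{a,k}\ge\rho_a\}}{p_a},\qquad y_k:=\tau\sum_a\gamma_a\nu_a\,q_{a,k}\chi_{a,k}.
$$
The averages of $\mathbb Eq_{a,k}$ tend to $1$ and $\sum_a\gamma_a\|\nu_a\|=\varepsilon$. Therefore $x_k:=\xi_k-y_k$ is admissible.

*Remove the friction.* Let $Z_k:=-\sum_a\gamma_a\nu_af_{a,k}$. The supports of the $\nu_a$ are disjoint, so $\|Z_k\|_\infty\le\kappa$. Define shadow prices by multiplying the price of asset $i$ by $e^{Z_{k,i}}$. They lie between the selling and buying prices, so no trade increases wealth valued at shadow prices.

For any controller, let $\widetilde V_k$ be this shadow wealth after trade $k$. Then $|\log\widetilde V_k-\log V_k|\le C$, and for some $\mathcal F_k$-measurable $\widetilde v_k\in\Delta$,
$$
\log\widetilde V_{k+1}-\log\widetilde V_k\le\Lambda(\widetilde v_k,\ x_k+Z_{k+1}-Z_k).
$$
The second argument equals $\xi_k-\delta\tau-b_k$, where
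$$
b_k:=\sum_a\gamma_a\nu_a\big(\tau q_{a,k}\chi_{a,k}-\tau+f_{a,k+1}-f_{a,k}\big).
$$
By Lemma 3.2(a), $\mathbb E[b_k\mid\mathcal F_k]=0$.

*Bound the shadow growth.* Since $\mathbb E[\chi_{a,k}\eta_{a,k}]\ge\rho_a$,
$$
\mathbb E[b_k^\top J\xi_k]\ge\sum_a\gamma_a\big(\tau\rho_a\mathbb Eq_{a,k}+\mathbb E[f_{a,k+1}\eta_{a,k}]\big).
$$
By Lemma 3.2, the long-run average of the right side is $\tau\sum_a\gamma_a(\rho_a+\ell_a)$. The same lemma gives
$$
\mathbb E|b_k|^2\le C\sum_a\gamma_a^2\Big(\frac{\tau^2}{p_a}\Big(1+\frac{\ell_a}{\sqrt\tau}\Big)\mathbb Eq_{a,k}+\tau^2+\ell_a^2\tau\Big).
$$
By (3.1), the long-run average of this bound is at most
$$
C\tau\Big(\kappa+(\tau+\sqrt{\kappa\tau})\sum_ap_a^{-1}\Big).
$$
Applying Lemma 3.4 conditionally on $\mathcal F_k$ and summing over $k$ completes the proof. ∎

**Remark (Why the Problem Separates).** An adversary with an order-one budget can save it for the moments of greatest exposure. The controller therefore acts as if it faced a position limit. The margin $\rho_a$ protects that limit against overshoot between samples, and distance below the limit is charged linearly, at rate $\gamma_a$. A linear charge has no cross terms. Without ambiguity the charge is the quadratic form in (2.3), which couples the assets.

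**Corollary 3.6 (Empirical Nominal Laws).** *Under Assumption 2.4 and (3.2), let $P$ be the empirical law of $N$ observations. Let $\rho_a$ be the largest observed value of $\eta_a$, and suppose that $\rho_a\le D$. Then*
$$
\Big|G(\kappa,\tau)-G_0+\sum_a\gamma_a(\ell_a+\rho_a)\Big|\le C\Big((\kappa+\tau)^{2/3}+N(\tau+\sqrt{\kappa\tau})\Big).
$$

*Proof.* In Theorem 3.5 we have $(\eta_a-\rho_a)_+=0$ and $p_a\ge1/N$. ∎

Here $\rho_a\ge\mathbb E|\eta_a|/2\ge c\sqrt\tau$. For fixed $\varepsilon$ and $N$, the subtracted sum is therefore at least of order $\sqrt\kappa+\sqrt\tau$ by (3.1), and the error is of smaller order.

### 3.4. Sharp Laws for Gaussian Nominal Disturbances

From now on, $P=\mathcal N(m\tau,\Sigma\tau)$, where $m$, $\Sigma\succ0$ and $\varepsilon$ are fixed and satisfy (A2). Condition (A1) holds for $\tau\le1$. Third moments are $O(\tau^2)$, so $G_0=G_*+O(\tau)$. Define
$$
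S:=\sum_as_a\sqrt{2\gamma_a},\qquad A:=\sum_a\gamma_as_a,\qquad B:=\sqrt{2/\pi}\sum_{i=1}^d\sqrt{(J\Sigma J)_{ii}} .
$$

**Theorem 3.7 (Friction and Sampling Law).** *As $\kappa,\tau\to0$ in any manner,*
$$
G_*-G(\kappa,\tau)=(1+o(1))\Big(S\sqrt\kappa+A\sqrt{\tau\log(1/\tau)}\Big).
$$
*The dead-zone controller attains this rate with suitable margins $\rho_a\sim s_a\sqrt{\tau\log(1/\tau)}$.*

*Proof.* Choose $\rho_a$ so that
$$
p_a=p:=\sqrt\tau\,(\log(1/\tau))^{1/4}.\tag{3.7}
$$
The upper $p$-quantile of a standard normal variable is asymptotic to $\sqrt{2\log(1/p)}$. Hence $\rho_a\sim s_a\sqrt{\tau\log(1/\tau)}$, and $\rho_a\in[0,D]$ for small $\tau$. For $t\ge0$,
$$
\mathbb P(\eta_a\ge\rho_a+ts_a\sqrt\tau)\le pe^{-t^2/2},
$$
so $\mathbb E(\eta_a-\rho_a)_+^2\le Cp\tau$. The errors in Theorem 3.5 are therefore at most
$$
C\Big(D^2+p+\frac{\sqrt\tau+\sqrt\kappa}{(\log(1/\tau))^{1/4}}\Big)=o\Big(\sqrt\kappa+\sqrt{\tau\log(1/\tau)}\Big).
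$$
The estimate (3.1) finishes the proof. ∎

We next compare with singular control. Let $\sigma\sigma^\top=\Sigma$, and let log-prices be
$$
X_t=mt+\sigma W_t-Y_t.
$$
Here $W$ is a Brownian motion, and $Y$ is any adapted càdlàg process whose expected $\|\cdot\|$-variation on $[0,T]$ is at most $\varepsilon T+o(T)$. Sampling $X$ at any period gives an admissible sequence. Let $G_{\rm c}(\kappa)$ be the optimal worst-case growth rate over all nonanticipating self-financing rules with nonnegative holdings of finite variation.

**Theorem 3.8 (Continuous Trading).** *If $2\kappa^{1/3}\le\min\{D_0,\min_a\gamma_a\}$, then*
$$
G_*-S\sqrt\kappa-C\kappa^{2/3}\le G_{\rm c}(\kappa)\le G_*-S\sqrt\kappa+C\kappa .
$$
*Consequently, as $\kappa,\tau\to0$, we have $G_*-G(\kappa,\tau)\sim G_*-G_{\rm c}(\kappa)$ if and only if $\tau\log(1/\tau)=o(\kappa)$.*

*Proof.* For the lower bound, apply Theorem 3.5(i) and (3.1) with $\tau=\kappa^2$ and $\rho_a=\kappa^{2/3}$. The tail term is at most $C\tau^2/\rho_a^4=C\kappa^{4/3}$. An incomplete final period is covered by $\Lambda(v,x)\ge v^\top x$ and (3.4).

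For the upper bound, let $\bar H_a:=s_a\sqrt{2\kappa/\gamma_a}$, and let $z_a$ be the Brownian motion $\nu_a^\top J\sigma W$ reflected in $[-\bar H_a,0]$. Define
$$
f_a:=\frac{(z_a+\bar H_a)^2}{s_a^2}-\frac\kappa{\gamma_a},\qquad\beta_a:=\frac{2(z_a+\bar H_a)}{s_a^2}.
$$
Then $\gamma_a|f_a|\le\kappa$. Itô's formula gives
$$
df_a=dt+\beta_a\nu_a^\top J\sigma\,dW-dY_a,
$$
where $Y_a$ is a positive multiple of the regulator at $0$. Taking expectations shows that $\mathbb EY_a(T)/T\to1$. Hence $Y:=\sum_a\gamma_a\nu_aY_a$ satisfies the budget.

The shadow log-price $X-\sum_a\gamma_a\nu_af_a$ stays within $\kappa$ of $X$ in every coordinate. It has drift $m-\delta$ and diffusion matrix $\sigma-\Theta$, where
$$
\Theta:=\sum_a\gamma_a\beta_a\nu_a\nu_a^\top J\sigma=O(\sqrt\kappa).
$$
As before, trading cannot increase shadow wealth. At shadow weights $w\in\Delta$, the drift of its logarithm is at most
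$$
(m-\delta)^\top w+\tfrac12\operatorname{tr}\big(J(w)(\sigma-\Theta)(\sigma-\Theta)^\top\big)\le G_*-\sum_a\gamma_a\beta_as_a^2+C\kappa .
$$
Here the quadratic term in (2.3) absorbs the error $C\sqrt\kappa|w-u|$ made in replacing $J(w)$ by $J$. The stationary law of $z_a$ is uniform, so $\beta_as_a^2$ has long-run mean $\bar H_a$. Finally, $\sum_a\gamma_a\bar H_a=S\sqrt\kappa$.

The last assertion follows by comparison with Theorem 3.7. ∎

### 3.5. Solving the Joint Optimization Problem for Reset Controllers

**Theorem 3.9 (Optimal Sampling Period).** *In the Gaussian setting of Section 3.4, let $L:=\log(1/\kappa)$. As $\kappa\to0$,*
$$
G_*-\sup_{\tau>0,\ v\in\Delta}R(\kappa,\tau,v)=(2+o(1))\sqrt{AB\kappa}\;L^{1/4}.
$$
*Every family $(\tau,v)$ attaining this asymptotic loss satisfies $v\to u$ and*
$$
\tau\sim\tau^*:=\frac{B\kappa}{A\sqrt L}.
$$
*The ratio of this loss to $G_*-G_{\rm c}(\kappa)$ is asymptotic to $2\sqrt{AB}\,L^{1/4}/S$.*

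*Proof.* Every law in the ball is the law of some $x=\xi-y$ with $\mathbb E\|y\|\le\varepsilon\tau$. By (2.1),
$$
\mathbb E\|v\odot x-v\|_1=\mathbb E\|J(v)\xi\|_1+O(\tau).
$$
Thus, by (2.2), as $\kappa,\tau\to0$ and $v\to u$,
$$
-\tau^{-1}\mathbb E\log\Gamma(v\odot x,v)=(1+o(1))B\kappa/\sqrt\tau,\tag{3.8}
$$
uniformly over the ball.

*Achievability.* Take $\tau=\tau^*$, the margins (3.7), and a point $v\in\mathcal K$ with all $z_a(v)=0$. By Lemma 3.3, (2.3), (2.4) and (3.6),
$$
\tau^{-1}\mathbb E\Lambda(v,x)\ge G_*-\sum_a\gamma_a\rho_a-C(D^2+p).
$$
Together with (3.8), this bounds the loss by
$$
(1+o(1))\big(A\sqrt{\tau^*L}+B\kappa/\sqrt{\tau^*}\big)=(2+o(1))\sqrt{AB\kappa}\,L^{1/4}.
$$

For the converse, consider any family $(\tau,v)$ whose loss is at most this quantity.

*The period tends to zero.* Let $X_t:=(m-\delta)t+\sigma W_t$. The law of $X_\tau$ is in the ball. Itô's formula and (2.3) give
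$$
R(\kappa,\tau,v)\le\frac1\tau\mathbb E\Lambda(v,X_\tau)\le G_*-\frac c\tau\int_0^\tau\mathbb E|v\odot X_t-u|^2\,dt .
$$
Fix $\tau_0>0$ and $i\in I$. For small $h$, the event $|v\odot X_t-u|\le h$ is empty unless $v_i>0$ and $\mathbf 1^\top v<1$. In that case, comparing the weight of asset $i$ with the cash weight confines $X_{t,i}$ to an interval of length $Ch$.

Choose $h$ small in terms of $\tau_0$. The event then has probability at most $1/2$ for all $v$ and all $t\ge\tau_0/2$. Hence the loss is bounded away from zero, uniformly over $\tau\ge\tau_0$ and $v\in\Delta$. Therefore $\tau\to0$.

*The two losses add.* Use the margins (3.7), and put $\chi_a:=\mathbf 1\{\eta_a\ge\rho_a\}/p$ and $b:=\tau\sum_a\gamma_a\nu_a(\chi_a-1)$. The law of $x=\xi-\delta\tau-b$ is in the ball, and $\mathbb E|b|^2\le C\tau^2/p$. Lemma 3.4 gives
$$
\tau^{-1}\mathbb E\Lambda(v,x)\le G_*-c|v-u|^2-(1-o(1))A\sqrt{\tau\log(1/\tau)} .
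$$
It follows that $v\to u$. By (3.8), the loss is then at least
$$
(1-o(1))\big(A\sqrt{\tau\log(1/\tau)}+B\kappa/\sqrt\tau\big).
$$
Both terms must be $O(\sqrt\kappa L^{1/4})$, which forces $\log(1/\tau)\sim L$. The lower bound becomes
$$
(1-o(1))\big(\sqrt{\tau/\tau^*}+\sqrt{\tau^*/\tau}\big)\sqrt{AB\kappa}\,L^{1/4}.
$$
This proves both the optimal constant and $\tau\sim\tau^*$. The ratio follows from Theorem 3.8. ∎

## 4. Illustrative Example

Take two assets, the $\ell_1$ ground norm, $\varepsilon=0.05$, and
$$
\Sigma=\begin{pmatrix}0.04&0.02\\0.02&0.09\end{pmatrix},\qquad m+\tfrac12\operatorname{diag}\Sigma=\begin{pmatrix}0.035\\0.0575\end{pmatrix}.
$$
The first-order conditions hold with $u=(1/4,1/4)^\top$ and $\delta=(0.02,0.03)^\top$. Both assets are active, with $s_1=\sqrt{0.33}/16$ and $s_2=\sqrt{0.73}/16$.

With fast sampling, an asymptotically optimal controller keeps each weight in its own interval just below $1/4$. The widths are approximately $0.359\sqrt\kappa$ and $0.436\sqrt\kappa$. Although the assets are correlated, neither interval depends on the current weight of the other asset. The leading-order losses are as follows.

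| Controller | Sampling period | Loss of growth |
|---|---|---|
| Best continuous rule | none | $0.0203\sqrt\kappa$ |
| Dead zone | any $\tau\to0$ | $0.0203\sqrt\kappa+0.00232\sqrt{\tau\log(1/\tau)}$ |
| Best reset rule | $30.7\,\kappa/\sqrt{\log(1/\kappa)}$ | $0.0257\sqrt\kappa\,(\log(1/\kappa))^{1/4}$ |

## 5. Conclusion

Order-one Wasserstein ambiguity changes the trade-off between friction and sampling. For Gaussian nominal laws under (A2), the friction loss rises from order $\kappa^{2/3}$ to $\sqrt\kappa$, and the sampling loss from order $\tau$ to $\sqrt{\tau\log(1/\tau)}$. The same mechanism makes the correlated multi-asset problem explicitly solvable to leading order. A sampled-data controller with a dead zone matches singular control, while periodic resetting falls short by an unbounded factor.

Fully invested allocations, Wasserstein orders above one and other utilities are not treated here. The converse bounds remain valid against an adversary that anticipates future nominal shocks, but the guarantee for the dead-zone controller uses causality. The sharp constant against such an adversary remains open.
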